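\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bcA}{\boldsymbol{\mathcal{A}}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\nnz}{\operatorname{nnz}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Direct compression of expected solution operators]
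{Direct Compression of Expected Solution Operators in the Haar Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feischl and Peterseim proved that the expected solution operator of a
diffusion problem in dimension $d\leq3$, with uniformly bounded and
uniformly elliptic random coefficient, can be approximated to accuracy
$\delta$ in the $L^2$ operator norm by a Haar matrix with
$\mathcal{O}(|\log\delta|^{2d+1}\delta^{-d})$ non-zero entries. We derive
this theorem from coercivity and the inequalities of Poincar\'e and
Cauchy--Schwarz. No coefficient-adapted basis, localization or approximate
inversion is involved. The argument lowers the number of entries to
$\mathcal{O}(|\log\delta|\,\delta^{-d})$. It also applies to sample means,
to conforming Galerkin discretizations, and to log-normal coefficients with
sample paths that are continuous up to the boundary.
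\end{abstract}
\maketitle

\section{Introduction}
Let $\bcA(\omega)=-\operatorname{div}(\bA(\omega)\nabla\bullet)$ be a
diffusion operator with homogeneous Dirichlet conditions on a domain
$D\subset\R^d$, whose coefficient depends on an element $\omega$ of a
probability space. A deterministic source $f$ is mapped to the mean of the
solutions $\bcA(\omega)^{-1}f$ by the expected solution operator
\[
 \cA^{-1}:=\E\bigl[\bcA(\omega)^{-1}\bigr].
\]
For uniformly bounded and uniformly elliptic coefficients of arbitrary
distribution, Feischl and Peterseim \cite[Theorem~10]{FP} construct, for
every sufficiently small $\delta>0$, an operator $\cR^\delta$ with
\[
 \|\cA^{-1}-\cR^\delta\|_{L^2(D)\to L^2(D)}\leq\delta
\]
whose matrix in the Haar basis has
$\mathcal{O}(|\log\delta|^{2d+1}\delta^{-d})$ non-zero entries. This note
gives an elementary proof of that result, in the same basis and the same
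norm, with $|\log\delta|$ in place of $|\log\delta|^{2d+1}$ (see
Theorem~\ref{t:main}).
\medskip

The proof in \cite{FP} rests on localized orthogonal decomposition
\cite{MP} and gamblets \cite{Owhadi}. For each $\omega$, a basis adapted to
$\bA(\omega)$ is built, localized by subspace correction, and shown to be a
Riesz basis. The stiffness matrix is then inverted approximately by
conjugate gradients and transformed to the Haar basis. The last step is to
average and to keep only the blocks whose levels satisfy $k+\ell\leq L$, a
hyperbolic cross. Later compression results for a single rough coefficient
also use coefficient-dependent bases or factorizations \cite{GMPZ,SO}. We
know of no earlier proof of the theorem of \cite{FP} that avoids them.

Our observation is that the last step suffices. By the Poincar\'e
inequality, the Haar component on level $\ell$ of an $H^1_0$ function has
size $2^{-\ell}$ (see Section~\ref{s:haar}). This fact can be applied twice
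to one and the same solution, first on the level of the source and then on
the level of the test function. Hence the block $(k,\ell)$ of the exact Haar
matrix of $\cA^{-1}$ has norm $\mathcal{O}(2^{-k-\ell})$, and a geometric
series finishes the proof (see Section~\ref{s:blocks}). Since only
coercivity enters the estimate, it carries over to computable approximations
and to a class of coefficients of unbounded contrast, an extension that was
anticipated but not proved in \cite[Section~6]{FP} (see
Section~\ref{s:compute}). Beyond the theorem, the localized bases of
\cite{FP} provide a way to assemble the matrix from local problems. We do
not claim to replace that algorithm.
\medskip

The individual tools are classical. Hyperbolic cross discretizations of
smoothing operators were used by Pereverzev \cite{Per} and by Pereverzev and
Scharipov \cite{PS}, and the count of entries is the one familiar from
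sparse grids \cite{BG}. The energy bound for sources with vanishing element
means is a basic estimate of numerical homogenization; cf.\
\cite{MP,Owhadi}. In operator learning, Chen and Sanz-Alonso
\cite[Sections~3.2--3.3]{CS} deduce block bounds from mapping properties
between Sobolev spaces and retain a triangle of levels. They work on the
torus with wavelets that characterize these spaces. The Haar basis does not
characterize $H^1$, but we shall only need a one-sided bound on each level.
\medskip

The model problem is that of \cite{FP}. Let $D\subset\R^d$,
$d\in\{1,2,3\}$, be a bounded Lipschitz polytope and $V:=H^1_0(D)$. We write
$(\cdot,\cdot)$ for the inner product of $L^2(D)$, and $\|\cdot\|$ for both
its norm and the induced operator norm. On a probability space
$(\Omega,\mathcal{F},\mathbb{P})$, let
$\bA\colon\Omega\to L^\infty(D;\R^{d\times d}_{\rm sym})$ be Bochner
measurable with
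\begin{equation}\label{e:bounds}
 \gmin|\xi|^2\leq\bA(\omega)(x)\xi\cdot\xi\leq\gmax|\xi|^2
 \quad\text{for all }\omega\in\Omega,\ \xi\in\R^d\text{ and a.e. }x\in D,
\end{equation}
where $0<\gmin\leq\gmax<\infty$. For $f\in L^2(D)$, the function
$u=\bcA(\omega)^{-1}f\in V$ is defined by
\begin{equation}\label{e:weak}
 \ba_\omega(u,v):=\int_D\bA(\omega)\nabla u\cdot\nabla v\,dx=(f,v)
 \quad\text{for all }v\in V.
\end{equation}
As an operator on $L^2(D)$, $\bcA(\omega)^{-1}$ is bounded uniformly in
$\omega$ and depends continuously on $\bA(\omega)$. Its expectation
$\cA^{-1}$ therefore exists as a Bochner integral.

\section{Hierarchical Haar bases}\label{s:haar}
Let $\cT_0,\cT_1,\ldots$ be nested meshes of $D$, obtained by uniform
refinement, with mesh sizes $h_\ell\simeq2^{-\ell}$. This is the scaling
used to count entries in \cite[Lemma~9]{FP}; other refinement factors are
treated in Remark~\ref{r:factor}. The meshes are shape regular in the sense
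that the rescaled elements $h_\ell^{-1}T$, $T\in\cT_\ell$, are uniformly
bi-Lipschitz images of one reference element. Constants hidden in $\lesssim$
and $\simeq$ depend only on $D$, the initial mesh, the refinement factor and
the shape regularity. They never depend on the coefficient.

Let $\Pi_\ell$ be the $L^2$-orthogonal projection onto the space
$P^0(\cT_\ell)$ of piecewise constants. Comparison of volumes and the
Poincar\'e inequality on each element give
\begin{equation}\label{e:poincare}
 \#\cT_\ell\lesssim h_\ell^{-d}
 \qquad\text{and}\qquad
 \|v-\Pi_\ell v\|\lesssim h_\ell\|\nabla v\|\quad\text{for all }v\in V.
\end{equation}
Because the meshes are nested, the operators
\[
 Q_0:=\Pi_0,\qquad Q_\ell:=\Pi_\ell-\Pi_{\ell-1}\quad(\ell\geq1)
\]
are orthogonal projections with mutually orthogonal ranges. The Haar
functions on level $\ell$ form an orthonormal basis $\cH_\ell$ of the range
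of $Q_\ell$. They are the normalized indicator functions of the elements for
$\ell=0$. For $\ell\geq1$, each has mean zero and is supported in one
element of $\cT_{\ell-1}$. Any such choice will do.

\begin{lemma}\label{l:haar}
The set $\cH:=\bigcup_{\ell\geq0}\cH_\ell$ is an orthonormal basis of
$L^2(D)$. There are constants $C_H,C_P\geq1$, with $C_H,C_P\lesssim1$, such
that for all $\ell\geq0$ and $v\in V$
\begin{equation}\label{e:haar}
 \#\cH_\ell\leq C_H2^{d\ell}
 \qquad\text{and}\qquad
 \|Q_\ell v\|\leq C_P2^{-\ell}\|\nabla v\|.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:poincare}, the closed span of $\cH$ contains $V$ and hence
equals $L^2(D)$. The first bound holds since $\#\cH_\ell\leq\#\cT_\ell$. The
second follows from Friedrichs' inequality if $\ell=0$, and from
$Q_\ell v=\Pi_\ell(v-\Pi_{\ell-1}v)$ and \eqref{e:poincare} if $\ell\geq1$.
\end{proof}

\begin{remark}\label{r:factor}
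Suppose only that $\theta h_\ell\leq h_{\ell+1}\leq\rho h_\ell$ for fixed
$0<\theta\leq\rho<1$. Merge all levels with $2^{-j-1}<h_\ell/h_0\leq2^{-j}$
into one, possibly empty, level $j$. This leaves $\cH$ unchanged. The merged
projections have the form $\Pi_b-\Pi_{a-1}$ with
$h_{a-1}\simeq h_b\simeq2^{-j}$, or $\Pi_b$ for $j=0$, so
Lemma~\ref{l:haar} holds for the new levels with the same proof. The proof
of Theorem~\ref{t:main} uses nothing else about the meshes.
\end{remark}

\section{Block estimates and truncation}\label{s:blocks}
The differential equation enters the proof only through the following lemma.

\begin{lemma}\label{l:block}
Let $k,\ell\geq0$, $f\in\operatorname{span}\cH_\ell$ and
$g\in\operatorname{span}\cH_k$. Then, for every $\omega\in\Omega$,
\begin{equation}\label{e:block}
 |(\bcA(\omega)^{-1}f,g)|\leq\frac{C_P^2}{\gmin}\,2^{-k-\ell}\,\|f\|\,\|g\|.
\end{equation}
The same bound holds for $|(\cA^{-1}f,g)|$.
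\end{lemma}
\begin{proof}
Let $u:=\bcA(\omega)^{-1}f$. Testing \eqref{e:weak} with $u$ and using
$f=Q_\ell f$ and \eqref{e:haar}, we get
\[
 \gmin\|\nabla u\|^2\leq\ba_\omega(u,u)=(f,u)=(f,Q_\ell u)
 \leq C_P2^{-\ell}\|f\|\,\|\nabla u\|.
\]
Thus $\|\nabla u\|\leq C_P\gmin^{-1}2^{-\ell}\|f\|$. Since $g=Q_kg$, a second
application of \eqref{e:haar} gives
\[
 |(u,g)|=|(Q_ku,g)|\leq C_P2^{-k}\|\nabla u\|\,\|g\|,
\]
and \eqref{e:block} follows. Taking the expectation proves the bound for
$\cA^{-1}$.
\end{proof}

For an integer $L\geq0$, we keep the blocks with $k+\ell\leq L$ and set
\begin{equation}\label{e:cross}
 \cR_L:=\sum_{k+\ell\leq L}Q_k\,\cA^{-1}Q_\ell .
\end{equation}
The Haar matrix $R_L$ of this finite-dimensional operator has, for
$\psi\in\cH_k$ and $\phi\in\cH_\ell$ with $0\leq k,\ell\leq L$, the entries
\[
 (R_L)_{\psi\phi}=
 \begin{cases}
  \E\bigl[(\bcA(\omega)^{-1}\phi,\psi)\bigr]&\text{if }k+\ell\leq L,\\
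  0&\text{otherwise.}
 \end{cases}
\]

\begin{theorem}\label{t:main}
Assume \eqref{e:bounds} and let the meshes be as in Section~\ref{s:haar}.
For every $L\geq0$,
\begin{equation}\label{e:main}
 \|\cA^{-1}-\cR_L\|\leq\frac{C_P^2}{\gmin}\,2^{-L}
 \qquad\text{and}\qquad
 \nnz(R_L)\leq2C_H^2(L+1)2^{dL},
\end{equation}
where $\nnz$ counts non-zero entries. In particular, given
$0<\delta\leq1/(2\gmin)$, the choice
$L:=\lceil\log_2(C_P^2/(\gmin\delta))\rceil$ yields an operator
$\cR^\delta:=\cR_L$ with Haar matrix $R^\delta:=R_L$ such that
\begin{equation}\label{e:delta}
 \|\cA^{-1}-\cR^\delta\|\leq\delta
 \qquad\text{and}\qquad
 \nnz(R^\delta)\lesssim|\log(\gmin\delta)|\,(\gmin\delta)^{-d}.
\end{equation}
\end{theorem}
\begin{proof}
Let $f,g$ be finite linear combinations of Haar functions. We group the
discarded blocks by $n=k+\ell$ and apply Lemma~\ref{l:block}:
\begin{align*}
 |((\cA^{-1}-\cR_L)f,g)|
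 &=\Bigl|\sum_{n>L}\sum_{\ell=0}^n(\cA^{-1}Q_\ell f,Q_{n-\ell}g)\Bigr|\\
 &\leq\frac{C_P^2}{\gmin}\sum_{n>L}2^{-n}
   \sum_{\ell=0}^n\|Q_\ell f\|\,\|Q_{n-\ell}g\|
 \leq\frac{C_P^2}{\gmin}\,2^{-L}\,\|f\|\,\|g\|.
\end{align*}
In the last step, each inner sum is at most $\|f\|\,\|g\|$ by the
Cauchy--Schwarz inequality and the orthogonality of the levels. Such $f,g$
are dense in $L^2(D)$, which proves the error bound. Counting all entries of
the retained blocks gives
\[
 \nnz(R_L)\leq\sum_{k+\ell\leq L}\#\cH_k\,\#\cH_\ell
 \leq C_H^2\sum_{n=0}^L(n+1)2^{dn}\leq2C_H^2(L+1)2^{dL}.
\]
Finally, the stated choice of $L$ satisfies
$C_P^2/(\gmin\delta)\leq2^L<2C_P^2/(\gmin\delta)$, so \eqref{e:main} implies
\eqref{e:delta}.
\end{proof}

Theorem~\ref{t:main} contains \cite[Theorem~10]{FP}. Indeed, the count in
\eqref{e:delta} is $\mathcal{O}(|\log\delta|\,\delta^{-d})$ as $\delta\to0$,
and so it is below $|\log\delta|^{2d+1}\delta^{-d}$, even with constant one,
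for all sufficiently small $\delta$. The constants in \cite{FP} are
expressed through the contrast $\gmax/\gmin$, which equals $\gmin^{-1}$
under the normalization $\gmax=1$. An absolute error bound has to refer to
the size of the coefficient in some way, because multiplying $\bA$ by $t$
divides $\cA^{-1}$ by $t$.

The next two remarks are not needed for the proof.

\begin{remark}[Relation to the matrix of \cite{FP}]
With exact correctors and exact inversion, and with normalized Haar
functions, the construction of \cite[Lemma~9]{FP} truncated to
$k+\ell\leq L$ produces precisely $R_L$. Before averaging and truncation, it
forms the Haar matrix of the Galerkin solution operator on the
$\ba_\omega$-orthogonal complement of $W_L:=V\cap\ker\Pi_L$. For
$f\in P^0(\cT_L)$, the solution of \eqref{e:weak} satisfies
$\ba_\omega(u,w)=(f,w)=0$ for all $w\in W_L$. It thus lies in that
complement and equals its Galerkin approximation. The matrix used in
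\cite{FP} is a perturbation of this one, caused by localization and
iterative inversion.
\end{remark}

\begin{remark}[The power $\delta^{-d}$ is necessary]
Take $\bA=I$ on $D=(0,1)^d$ with the standard dyadic Haar basis. Fix
$u\in C_c^\infty(D)$ with $u(x)=x_1$ on $[1/4,3/4]^d$, and let
$f:=-\Delta u$. For dyadic $h\leq1/4$, each of the $(2h)^{-d}$ mesh cubes of
side $h$ in $[1/4,3/4]^d$ supports its own Haar function $\phi$ with
$|(u,\phi)|=h^{1+d/2}/4$. If the Haar matrix of an operator $\cR$ has at
most $n\geq1$ non-zero entries, then $\cR f$ has at most $n$ non-zero
coefficients. For the largest such $h$ with $(2h)^{-d}\geq2n$, we obtain
\[
 \|u-\cR f\|^2\geq\tfrac12(2h)^{-d}\cdot\tfrac1{16}h^{2+d}\gtrsim n^{-2/d}.
\]
Accuracy $\delta$ therefore requires $n\gtrsim\delta^{-d}$. We do not claim
that the remaining logarithm in \eqref{e:delta} is necessary.
\end{remark}

\section{Computable compression and unbounded contrast}\label{s:compute}
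To compute the matrix, one replaces the expectation by the mean $\E_M$ over
samples $\omega_1,\ldots,\omega_M$, and $V$ by a closed subspace $V_h$,
typically a finite element space. Let $\bcA_h(\omega)^{-1}$ be the solution
operator of \eqref{e:weak} with $V_h$ in place of $V$. With $L$ chosen as
for \eqref{e:delta}, put
\[
 \cG_{M,h}:=\E_M\bigl[\bcA_h(\omega)^{-1}\bigr],\qquad
 \cR^\delta_{M,h}:=\sum_{k+\ell\leq L}Q_k\,\cG_{M,h}Q_\ell .
\]

\begin{corollary}\label{c:sample}
Under the assumptions of Theorem~\ref{t:main}, for any samples and any
closed subspace $V_h\subseteq V$,
\[
 \|\cA^{-1}-\cR^\delta_{M,h}\|\leq\delta+\|\cA^{-1}-\cG_{M,h}\|.
\]
The Haar matrix of $\cR^\delta_{M,h}$ satisfies the bound on the number of
entries in \eqref{e:delta}.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{l:block} tests the equation only with its own
solution. Hence \eqref{e:block} holds for $\bcA_h(\omega)^{-1}$ and, after
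averaging, for $\cG_{M,h}$. The proof of Theorem~\ref{t:main} then gives
$\|\cG_{M,h}-\cR^\delta_{M,h}\|\leq\delta$ with the same count, and the
triangle inequality concludes.
\end{proof}

The case $V_h=V$ recovers \cite[Corollary~12]{FP}. The matrix is symmetric,
and $k+\ell\leq L$ forces $\min\{k,\ell\}\leq L/2$. All entries are
therefore obtained by solving the Galerkin problem for the Haar functions on
the levels $\ell\leq L/2$ and averaging the Haar coefficients of the
solutions up to level $L-\ell$. This takes
$\mathcal{O}((\gmin\delta)^{-d/2})$ global solves per sample.
\smallskip

Lemma~\ref{l:block} also controls the Monte Carlo error. The block
$Q_k\bcA(\omega)^{-1}Q_\ell$ has rank at most
$\min\{\#\cH_k,\#\cH_\ell\}\leq C_H2^{d(k+\ell)/2}$. Since $d\leq3$, the
Hilbert--Schmidt norm satisfies
\[
 \|\bcA(\omega)^{-1}\|_{\rm HS}^2
 \lesssim\gmin^{-2}\sum_{k,\ell\geq0}2^{(d/2-2)(k+\ell)}\lesssim\gmin^{-2}.
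\]
This is a Hilbert space norm that dominates the operator norm. For
independent samples drawn from $\mathbb{P}$, additivity of the variance thus
bounds the mean square of $\|\cA^{-1}-\E_M[\bcA(\omega)^{-1}]\|$ by a
multiple of $\gmin^{-2}M^{-1}$.
\smallskip

The upper bound $\gmax$ has not appeared in any estimate, and the lower
bound is needed only on average.

\begin{corollary}\label{c:contrast}
Let $\bA\colon\Omega\to L^\infty(D;\R^{d\times d}_{\rm sym})$ be Bochner
measurable. Instead of \eqref{e:bounds}, assume that
$\bA(\omega)\xi\cdot\xi\geq\bgamma(\omega)|\xi|^2$ a.e.\ in $D$ for all
$\omega$ and $\xi$, where $\bgamma>0$ is a random variable with
$\E[\bgamma^{-1}]<\infty$. Then the conclusions of Theorem~\ref{t:main} hold
with $\gmin:=1/\E[\bgamma^{-1}]$.
\end{corollary}
\begin{proof}
Each realization is bounded and coercive, and Friedrichs' inequality gives
$\|\bcA(\omega)^{-1}\|\lesssim\bgamma(\omega)^{-1}$. So $\cA^{-1}$ still
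exists as a Bochner integral. Estimate \eqref{e:block} holds with
$\bgamma(\omega)$ in place of $\gmin$. Its expectation is the bound for
$\cA^{-1}$ that is used in the proof of Theorem~\ref{t:main}.
\end{proof}

For example, let $\bA=\exp(\bZ)I$, where $\bZ$ is a Gaussian random element
of $C(\overline D)$, and take $\bgamma:=\exp(-\|\bZ\|_{C(\overline D)})$.
Fernique's theorem \cite{Fernique} states that a Gaussian random element
$\bZ$ of a separable Banach space $X$ satisfies
$\E[\exp(\alpha\|\bZ\|_X^2)]<\infty$ for some $\alpha>0$. Hence
$\E[\bgamma^{-1}]<\infty$, and $\mathcal{O}(|\log\delta|\,\delta^{-d})$
entries suffice for these log-normal coefficients as well.

\end{document}
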